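# PRINCIPAL PIVOTING BEYOND ROW SUFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The asymmetric Principal Pivoting Method, supplied with one symbolic upper bound, is shown to process every nondegenerate Linear Complementarity Problem whose matrix has nonnegative principal minors. With lexicographic tie-breaking, nondegeneracy is not needed if the matrix is also a $\mathbf{Q}_0$-matrix or is column sufficient. In the $\mathbf{Q}_0$ case the upper bound is not needed either. Converse theorems and an NP-completeness result mark the limits of these extensions.

## 1. Background

Cottle [2] proved that the principal pivoting method (PPM) processes every nondegenerate linear complementarity problem (LCP) with a row sufficient matrix. Degeneracy can be resolved lexicographically [4], or by a least-index rule when the matrix is both row and column sufficient [3]. The related criss-cross method is finite under the latter hypothesis [9]. Lemke's method [12] goes further: by a theorem of Aganagić and Cottle [1], it handles all of $\mathbf{P}_0\cap\mathbf{Q}_0$. Neither theory covers the whole class $\mathbf{P}_0$ of matrices with nonnegative principal minors, for which deciding solvability is NP-complete [11]. Our aim is to show that, under the nondegeneracy assumption of [2], a small change in the PPM allows row sufficiency to be replaced by membership in $\mathbf{P}_0$.

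For $q\in R^n$ and $M\in R^{n\times n}$, the problem $(q,M)$ asks for vectors $w,z$ with

$$w=q+Mz,\tag{1}$$

$$w\ge 0,\qquad z\ge 0,\tag{2}$$

$$z^{\mathrm T}w=0.\tag{3}$$

It is *feasible* if (1) and (2) are consistent. We write $K(M)$ for the set of all $q$ for which it has a solution. An algorithm *processes* the problem if, after finitely many steps, it produces a solution or correctly reports that there is none.

The change consists in bounding each $z_i$ above by a symbolic large number, the *cap*. Where the PPM would stop with an unblocked variable, the capped method carries on. Both versions considered here break ties lexicographically. We prove the following.

* For $M\in\mathbf{P}_0$ the capped method is finite for every $q$. It processes $(q,M)$ whenever $q$ is not on the boundary of $K(M)$, and in particular whenever $q$ is nondegenerate. This includes feasible problems that have no solution. If $M$ is also in $\mathbf{Q}_0$, or is column sufficient, it processes $(q,M)$ for every $q$ (Theorems 1 and 2).
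* For $M\in\mathbf{P}_0\cap\mathbf{Q}_0$ the method processes every $(q,M)$ without the cap (Theorem 3). This is the counterpart of [1] for the PPM.
* Among classes closed under sign changes, $\mathbf{P}_0$ is the largest on which the capped method always runs to completion. Among classes closed under principal pivoting, $\mathbf{P}_0\cap\mathbf{Q}_0$ is the largest on which the uncapped method always finds a solution or correctly reports infeasibility (Theorem 4).
* Solvability is NP-complete for triangular $\mathbf{P}_0$-matrices even when $q$ lies on only one of the hyperplanes that nondegeneracy excludes (Theorem 5).

No polynomial bound on the number of pivots is claimed.

The closest earlier work on general $\mathbf{P}_0$-matrices replaces $M$ by $M+\delta I$; see Venkateswaran [15] and Facchinei and Kanzow [6]. Such regularization succeeds when the solution set is nonempty and bounded, so it already applies to solvable nondegenerate problems. The method given here pivots on $M$ itself, and its final tableau certifies either answer. Kojima, Megiddo, Noma and Yoshise [11] used large artificial bounds to start interior-point methods, and part (iii) of Theorem 2 follows their use of column sufficiency. Júdice and Pires [10] studied principal pivoting with upper bounds for **P**-matrices. Other borrowed ideas are identified where they occur.

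Section 2 collects definitions and shows by example why the argument of [2] does not extend. Section 3 establishes the properties of $\mathbf{P}_0$-matrices that take its place. Section 4 states and justifies the method, and Section 5 treats its limits.

## 2. Definitions and an example

We write $e$ for the vector of ones, $e_i$ for the $i$-th unit vector, and $M_{\cdot i}$ for the $i$-th column of $M$. A *sign-changing matrix* is a diagonal matrix with diagonal entries $\pm1$. If $M_{\alpha\alpha}$ is nonsingular, solving (1) for $z_\alpha$ and $w_{\bar\alpha}$ gives a system of the same form. Its matrix is the *principal pivotal transform* $\wp_\alpha(M)$. The empty set $\alpha$ is allowed, and its principal minor is 1.

**Definition.** The matrix $M$ is

(i) a $\mathbf{Q}_0$-*matrix* if every feasible problem $(q,M)$ has a solution, that is, if $K(M)$ is the convex cone generated by the columns of $(I,-M)$;

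(ii) *column sufficient* if the inequalities $x_i(Mx)_i\le0$, $i=1,\dots,n$, can hold simultaneously only as equations, and *row sufficient* if $M^{\mathrm T}$ is column sufficient;

(iii) *semimonotone* if every nonzero $x\ge0$ has a component $x_i>0$ with $(Mx)_i\ge0$.

Column sufficient matrices belong to $\mathbf{P}_0$, and row sufficient matrices belong to $\mathbf{P}_0\cap\mathbf{Q}_0$ [4].

**Definition.** The *complementary cone* $C_\alpha$ is generated by the vectors $-M_{\cdot i}$ $(i\in\alpha)$ and $e_i$ $(i\notin\alpha)$. It is *strongly degenerate* if there is a vector $d$ with

$$d\ge0,\quad d\ne0,\quad d_{\bar\alpha}=0,\quad Md\ge0,\quad (Md)_\alpha=0.\tag{4}$$

The vector $q$ is *nondegenerate* if it lies on no hyperplane spanned by columns of $(I,-M)$. Equivalently, no solution of (1) has more than $n$ zero components.

The set $K(M)$ is the union of the complementary cones. A nondegenerate $q$ in $K(M)$ is a positive combination of $n$ linearly independent generators of one of them. Hence a nondegenerate $q$ never lies on the boundary of $K(M)$.

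**Definition.** Fix $U>0$. For a real number $\beta$, the *staircase* $\Gamma(\beta)$ in the $(\zeta,\omega)$-plane is the union of the three *sides*

$$\{\zeta=0,\ \omega\ge\beta\},\qquad\{0\le\zeta\le U,\ \omega=\beta\},\qquad\{\zeta=U,\ \omega\le\beta\}.$$

The second side is called *horizontal*. The *corners* are $(0,\beta)$ and $(U,\beta)$.

A point $(\zeta,\omega)$ lies on $\Gamma(\beta)$ exactly when $\zeta$ is the projection of $\zeta-\omega+\beta$ onto $[0,U]$. Any two points of one staircase satisfy

$$(\zeta-\zeta')(\omega-\omega')\le0.\tag{5}$$

If $(w,z)$ solves an LCP and $z\le Ue$, then every pair $(z_i,w_i)$ lies on $\Gamma(0)$.

**Example 1.** Let $n\ge3$, and let (1) read

$$w_1=q_1+z_n,\qquad w_{i+1}=q_{i+1}-z_i\quad(i=1,\dots,n-1).$$

Then $\det M=1$, and all other nonempty principal minors vanish. Feasibility means that $q_2,\dots,q_n\ge0$. A feasible problem is solved by $z=0$ if $q_1\ge0$ and by $w=0$ otherwise. Thus $M\in\mathbf{P}_0\cap\mathbf{Q}_0$. Its leading $2\times2$ submatrix shows that it is neither row nor column sufficient.

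No principal pivot of order 1 or 2 exists here, so the symmetric version of the PPM cannot cover this class. We therefore use the asymmetric version, in which a sequence of simple pivots adds up to one principal pivot. For $q=(-1,1,\dots,1)^{\mathrm T}$ it brings $z_1,\dots,z_n$ into the basis in turn. Both $z_1$ and $w_1$ stay constant in all steps but the first and the last. The finiteness proof in [2] depends on the strict increase of their sum, so another argument is required.

## 3. Some properties of $\mathbf{P}_0$-matrices

The first proposition lists standard facts. Part (a) is due to Fiedler and Pták [7]; for the rest see [4].

**Proposition 1.**

(a) $M\in\mathbf{P}_0$ if and only if every $x\ne0$ has a component $x_i\neq0$ with $x_i(Mx)_i\ge0$.

(b) Each of $\mathbf{P}_0$ and $\mathbf{Q}_0$ is invariant under principal pivoting. The class $\mathbf{P}_0$ is also invariant under $M\mapsto SMS$ for sign-changing matrices $S$.

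(c) $M$ is semimonotone if and only if $M^{\mathrm T}$ is.

The next two propositions are akin to the connectedness results of Gowda and Sznajder [8]. We prove the forms we need directly.

**Proposition 2.** Let $M\in\mathbf{P}_0$, and let $(w,z)$ satisfy

$$w=q+Mz,\qquad (z_i,w_i)\in\Gamma(0)\quad(i=1,\dots,n).\tag{6}$$

Suppose that no pair is at a corner and that $M_{\alpha\alpha}$ is nonsingular, where $\alpha=\{i:0<z_i<U\}$. Then (6) has no other solution.

**Proof.** Let $(w',z')$ satisfy (6). Put $(u_i,v_i)=(w'_i-w_i,\,z'_i-z_i)$ for $i\in\alpha$ and $(u_i,v_i)=(z'_i-z_i,\,w'_i-w_i)$ otherwise. Then $v=\wp_\alpha(M)u$. Suppose $u_i\ne0$.

* If $i\in\alpha$, then either $w'_i>0$ and $z_i'=0$, or $w'_i<0$ and $z'_i=U$.
* If $z_i=0$, then $z_i'>0$ and $w'_i\le0<w_i$.
* If $z_i=U$, then $z'_i<U$ and $w'_i\ge0>w_i$.

In each case $u_iv_i<0$. Since $\wp_\alpha(M)\in\mathbf{P}_0$, Proposition 1(a) gives $u=0$, and hence $v=0$. ■

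**Proposition 3.** Let $M\in\mathbf{P}_0$, let $b\in R^n$, and fix an index $r$. Put

$$\Sigma=\{z\in[0,U]^n:\ (z_i,(q+Mz)_i)\in\Gamma(b_i)\ \text{ for all } i\ne r\}.$$

Every nonempty set $L$ that is both open and closed in $\Sigma$ contains a point with $z_r=0$.

**Proof.** Suppose $L$ contains no such point. The sets $L$ and $\Sigma\setminus L$ are compact. Choose $\rho>0$ smaller than the distance from $L$ to $(\Sigma\setminus L)\cup\{z:z_r=0\}$, and fix $\bar z\in L$. For $\delta>0$ and $t\in[0,U]$, consider the conditions

$$z_r=t,\qquad \bigl(z_i,\ (q+Mz)_i+\delta(z_i-\bar z_i)\bigr)\in\Gamma(b_i)\quad(i\ne r).$$

They have a solution, by Brouwer's theorem and the description of staircases by projections. By (5), the difference $x$ of two solutions satisfies $x_r=0$ and $x_i(Mx)_i\le-\delta x_i^2$ for all $i$. Thus $x=0$ by Proposition 1(a).

The unique solution is a bounded function of $t$ with a closed graph, so it is continuous. It equals $\bar z$ at $t=\bar z_r$, and its distance from $L$ exceeds $\rho$ at $t=0$. For some $t$ it is therefore a point $z^\delta$ at distance exactly $\rho$ from $L$. An accumulation point of $z^\delta$ as $\delta\downarrow0$ belongs to $\Sigma$ and has distance $\rho$ from $L$. This contradicts the choice of $\rho$. ■

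The following proposition is needed only for the uncapped method. Its proof shows that strongly degenerate cones lie in the boundary of $K(M)$. For cones of dimension $n-1$, this fact appears in Miri and Effati [13, Theorem 3.3]; compare also [1].

**Proposition 4.** If $M\in\mathbf{P}_0\cap\mathbf{Q}_0$ and $q$ is interior to $K(M)$, then the solution set of $(q,M)$ is bounded.

**Proof.** The solution set is a finite union of polyhedra, one for each cone $C_\alpha$ containing $q$. If one of them is unbounded, it has a recession direction satisfying (4). It thus suffices to show that no strongly degenerate cone meets the interior of the convex cone $K=K(M)$.

Suppose $\alpha$ is a minimal counterexample, and let $d$ satisfy (4). Let $a$ be the incidence vector of $\alpha$, and let $p=(e-a)-Ma$ be the sum of the generators of $C_\alpha$. A hyperplane supporting $K$ at $p$ would contain $C_\alpha$, so $p$ is interior to $K$. Hence $(p-\delta a,M)$ has a solution $(w',z')$ for some $\delta>0$.

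We claim that $z'_i<1$ whenever $i\in\alpha$ and $d_i=0$. For such an $i$, the same $d$ shows that $C_{\alpha\setminus\{i\}}$ is strongly degenerate. By minimality it misses the interior of $K$. A hyperplane supporting $K$ at the sum of its generators has a normal $y\ne0$ that is orthogonal to all of them and satisfies $y\ge0$, $M^{\mathrm T}y\le0$. In particular, $y$ vanishes outside $\alpha\setminus\{i\}$, so $y^{\mathrm T}a>0$. Moreover,

$$\gamma:=-y^{\mathrm T}M_{\cdot i}=y^{\mathrm T}p>0$$

because $p$ is interior. The claim follows from

$$\gamma>y^{\mathrm T}(p-\delta a)=y^{\mathrm T}w'-y^{\mathrm T}Mz'\ge\gamma z'_i.$$

For large $t$, the vector $x=a+td-z'$ therefore has $x_\alpha>0$. Also

$$Mx=(e-a)+tMd-w'-\delta a.$$

If $i\in\alpha$, then $(Mx)_i=-w'_i-\delta<0$. If $i\notin\alpha$ and $x_i\neq0$, then $x_i=-z'_i<0$, so $w'_i=0$ and $(Mx)_i\ge1$. As $\alpha$ is nonempty, this contradicts Proposition 1(a). ■

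## 4. The capped principal pivoting method

As in [2], we choose a lower bound $\lambda<\min\{0,q_1,\dots,q_n\}$ for the negative variables. The method works on the perturbed system

$$w=q(\varepsilon)+Mz,\qquad q(\varepsilon)=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^{\mathrm T}.\tag{7}$$

In a basic solution, a nonbasic $z_i$ has the value $0$ or $U$, and a nonbasic $w_i$ has the value $0$ or $\lambda$.

Every test made below asks for the sign of one of finitely many expressions

$$a_{-1}U+a_0+a_1\varepsilon+\dots+a_n\varepsilon^n.\tag{8}$$

For any finite collection of such expressions there are $U_0,\varepsilon_0>0$ such that each has the sign of its first nonzero coefficient whenever $U\ge U_0$ and $0<\varepsilon\le\varepsilon_0$. A single run of the method is thus valid for all these $U$ and $\varepsilon$. It is carried out by comparing coefficient vectors lexicographically, so neither number has to be known.

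**Proposition 5.** The numbers $U_0,\varepsilon_0$ can be chosen so that, in every solution of (7), the columns of $(I,-M)$ belonging to variables with values outside $\{0,\lambda,U\}$ span $R^n$.

**Proof.** Choose one normal $y\ne0$ for each hyperplane spanned by columns of $(I,-M)$. If the columns in question do not span $R^n$, they lie on one of these hyperplanes. Then $y^{\mathrm T}q(\varepsilon)=y^{\mathrm T}(w-Mz)=a+a'U$, where $(a,a')$ comes from a finite set. But $y^{\mathrm T}q(\varepsilon)-a-a'U$ has the form (8), and its coefficients are not all zero. ■

In particular, no basic variable ever has one of the values $0,\lambda,U$ in a basic solution.

The method maintains a vector $b\in\{0,\lambda\}^n$. In each *major cycle*, one variable $w_r$ is distinguished, and every pair $(z_i,w_i)$ with $i\neq r$ stays on $\Gamma(b_i)$. The nonbasic variables other than the driving variable are said to be *held*.

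**Capped PPM**

*Step 0.* Set $(w,z)=(q(\varepsilon),0)$ with $w$ basic, and set $b=\lambda e$.

*Step 1.* Set $b_i=0$ for every $i$ with $(z_i,w_i)\in\Gamma(0)$. If $b=0$, go to Step 4. Otherwise begin a major cycle by choosing any $r$ with $b_r=\lambda$. The nonbasic member of $\{z_r,w_r\}$ is the driving variable, and it is to be increased.

*Step 2.* Move the driving variable as far as these conditions allow:

(i) $0\le z\le Ue$;

(ii) $\lambda\le w_r\le0$;

(iii) for $i\ne r$, $\;w_i\ge b_i$ if $z_i$ is held at $0$, and $w_i\le b_i$ if $z_i$ is held at $U$.

The variable that reaches a bound is the *blocking variable*. If it is basic, exchange it with the driving variable by a simple pivot.

*Step 3.* If the blocking variable is $w_r$ at $0$ or $z_r$ at $U$, go to Step 1. If it is $w_r$ at $\lambda$ or $z_r$ at $0$, stop: the method has *broken down*. Otherwise it belongs to a pair $s\ne r$, which is now at a corner. Its complement becomes the driving variable, to be increased if $z_s=0$ and decreased if $z_s=U$. Set $b_i=0$ for every $i$ with $w_i>0$, and go to Step 2.

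*Step 4.* Let $J=\{j:z_j=U\}$. Put $\varepsilon=0$ in the current basic solution, obtaining affine functions $w(U)$ and $z(U)$. If $w_j(U)$ is identically zero for every $j\in J$, output $(w(U),z(U))$ for any $U$ that makes it nonnegative. Otherwise answer "no".

The *uncapped PPM* omits the condition $z\le Ue$ and answers "infeasible" if a driving variable is unblocked. It is our precise formulation of the asymmetric method outlined in [2]. In it, only the distinguished variable is bounded above by zero.

**Discussion**

We first describe the set on which a major cycle moves. Fix $r$ and $b$. Let $\Pi$ consist of the solutions of (7) for which $(z_i,w_i)\in\Gamma(b_i)$ for all $i\ne r$ and $(z_r,w_r)$ lies in the rectangle $[0,U]\times[\lambda,0]$. We identify such a solution with its vector $z$.

Choosing one side of each of these $n-1$ staircases fixes $n-1$ variables and defines a bounded convex part of $\Pi$. Suppose this part is nonempty. By Proposition 5, the columns of the other $n+1$ variables have rank $n$, so the part lies on a line. At any of its points, at most one of those variables is at a bound. If one is, the remaining $n$ form a basis, so that variable is not constant on the line. The part is therefore a segment of positive length, and its endpoints are exactly its points at which a further bound is attained.

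An endpoint is of one of two kinds. If some pair $s\ne r$ is at a corner, the point belongs to exactly two segments. If $(z_r,w_r)$ is on the boundary of the rectangle, it belongs to exactly one. Different segments meet only at endpoints. Thus $\Pi$ is a disjoint union of paths and loops, with at most $3^{n-1}$ segments in all.

At Step 1 the basis is complementary, so no pair is at a corner. The chosen pair lies on $\Gamma(\lambda)\setminus\Gamma(0)$. Hence either $z_r=0$ and $\lambda<w_r<0$, or $0<z_r<U$ and $w_r=\lambda$. The major cycle therefore starts at an endpoint of the second kind. Each execution of Step 2 traverses a segment, and at a corner Step 3 selects the other segment. Raising $b_i$ when $w_i>0$ does not alter $\Pi$ near the current point.

When a member of the pair $r$ blocks, each pair again has exactly one nonbasic member. So the net effect of a major cycle on the tableau is a principal pivot, possibly an empty one.

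**Theorem 1.** Let $M\in\mathbf{P}_0$ and let $q$ be arbitrary. Within each major cycle of the capped PPM, $z_r$ and $w_r$ are nondecreasing. The method does not break down, and it reaches Step 4 after at most $n3^{n-1}$ executions of Step 2.

**Proof.** We orient the segments by determinants, in the manner of Eaves and Scarf [5]. Put $x_i=w_i-z_i$ for $i\ne r$, and put $x_r=w_r$. On a given segment, let $\alpha$ be the set of $i\ne r$ whose pairs move on horizontal sides. Let $B$ have columns $M_{\cdot i}$ for $i\in\alpha$ and $e_i$ for $i\notin\alpha$. By (7), the direction of motion satisfies

$$B\dot x=M_{\cdot r}\dot z_r.$$

The matrix $(B,M_{\cdot r})$ has rank $n$. Let $B^i$ denote $B$ with its $i$-th column replaced by $M_{\cdot r}$. The vector of signed maximal minors spans the null space, so there is a $\theta\ne0$ with

$$\dot z_r=\theta\det B,\qquad \dot x_i=\theta\det B^i\quad(i=1,\dots,n).$$

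In particular, with $\alpha'=\alpha\cup\{r\}$,

$$\dot z_r=\theta\det M_{\alpha\alpha},\qquad \dot w_r=\theta\det M_{\alpha'\alpha'}.\tag{9}$$

On the first segment of a major cycle, $z_r$ or $w_r$ increases. Since $M\in\mathbf{P}_0$, it follows that $\theta>0$ there.

Suppose a segment ends at a corner of the pair $s$. By the rule in Step 3, $\dot x_s$ has the same nonzero sign before and after the corner. Only the $s$-th column of $B$ changes, so $\det B^s$ does not change. Hence $\theta$ stays positive. Now (9) shows that neither $z_r$ nor $w_r$ decreases, and this rules out a breakdown.

For finiteness, call a maximal sequence of consecutive executions of Step 2 with the same $r$ and $b$ a *phase*. Within a phase, the method moves along $\Pi$ without reversing. It can repeat a segment only if $\Pi$ contains a loop $L$. On such a loop, $(z_r,w_r)$ is interior to the rectangle. Near $L$, the set $\Pi$ then coincides with the set $\Sigma$ of Proposition 3, formed with $q(\varepsilon)$. So $L$ is open and closed in $\Sigma$, yet $z_r>0$ throughout $L$. This is impossible.

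A phase thus has at most $3^{n-1}$ executions of Step 2. After each phase, some $b_i$ is raised from $\lambda$ to $0$, and it is never lowered. There are consequently at most $n$ phases. ■

We can now prove the main result.

**Theorem 2.** Let $M\in\mathbf{P}_0$ and let $q$ be arbitrary. The capped PPM outputs a solution of $(q,M)$ or answers "no". In the latter event, $(q(\varepsilon),M)$ has no solution for any sufficiently small $\varepsilon>0$, and $(q,M)$ has no solution provided one of the following holds:

(i) $q$ is not on the boundary of $K(M)$, as is the case when $q$ is nondegenerate;

(ii) $M\in\mathbf{Q}_0$;

(iii) $M$ is column sufficient.

Under any one of these conditions, the method therefore processes $(q,M)$.

**Proof.** By Theorem 1, the method reaches Step 4. For all $U\ge U_0$ and $0<\varepsilon\le\varepsilon_0$, the final point satisfies (6) with $q(\varepsilon)$ in place of $q$. Letting $\varepsilon\downarrow0$ shows that $(w(U),z(U))$ satisfies (6) for all $U\ge U_0$.

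If $w_j(U)\equiv0$ for all $j\in J$, then one member of each pair vanishes identically, and both vectors are nonnegative for $U\ge U_0$. The output is then a solution.

Suppose the answer is "no", so that $J\ne\emptyset$. Assume that $(q(\varepsilon),M)$ has a solution $(w^*,z^*)$ for some $0<\varepsilon\le\varepsilon_0$. Take $U\ge U_0$ larger than every $z_i^*$. Then all pairs $(z^*_i,w^*_i)$ lie on $\Gamma(0)$. The final point has a complementary basis and no pair at a corner, so Proposition 2 shows that it equals $(w^*,z^*)$. This is absurd, since $z_j=U$ for $j\in J$. Thus $q(\varepsilon)\notin K(M)$, and $q$ is not interior to $K(M)$.

Under (i), it follows that $q\notin K(M)$.

Under (ii), $(q(\varepsilon),M)$ is infeasible. Since $q\le q(\varepsilon)$, so is $(q,M)$.

Under (iii), assume that $(w^*,z^*)$ solves $(q,M)$. Choose $j\in J$ with $w_j(U)\not\equiv0$. This affine function is nonpositive for $U\ge U_0$, so we can choose $U\ge U_0$ with $w_j(U)<0$ and $z^*<Ue$. Put $x=z(U)-z^*$. By (5), $x_i(Mx)_i\le0$ for all $i$, while

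$$x_j(Mx)_j=(U-z_j^*)(w_j(U)-w_j^*)<0.$$

This contradicts column sufficiency. ■

**Theorem 3.** Let $M\in\mathbf{P}_0\cap\mathbf{Q}_0$ and let $q$ be arbitrary. After finitely many steps, the uncapped PPM outputs a solution of $(q,M)$ or correctly answers "infeasible".

**Proof.** There are finitely many basic solutions in which no variable is at the cap, and they do not depend on $U$. For large $U$, the two methods thus make the same moves until the uncapped one meets an unblocked driving variable. If this never happens, Theorems 1 and 2 show that Step 4 is reached with $J=\emptyset$ and yields a solution.

If it does happen, the motion follows a half-line on which $z$ is unbounded. On this half-line $w_r$ stays in $[\lambda,0]$, so it is constant. For $i\ne r$ we have $z_i\ge0$, $w_i\ge b_i$ and $z_i(w_i-b_i)=0$. Define $p\ge0$ by $p_r=-w_r$ and $p_i=-b_i$ for $i\ne r$. Every point $(w+p,z)$ obtained from the half-line solves $(q(\varepsilon)+p,M)$.

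Suppose $(q,M)$ were feasible. Since $M\in\mathbf{Q}_0$, the set $K(M)$ would contain $q+R^n_+$. Then $q(\varepsilon)+p$ would be interior to $K(M)$, contrary to Proposition 4. ■

**Example 2.** The matrix

$$M=\begin{pmatrix}0&1\\0&1\end{pmatrix}$$

is used in [2] to show that a column sufficient matrix need not belong to $\mathbf{Q}_0$. Take $q=(-1,-2)^{\mathrm T}$ and $\lambda=-3$. We suppress the terms in $\varepsilon$.

With $r=1$, the driving variable $z_1$ is unblocked in the uncapped method. The capped method moves it to $U$, which ends the first major cycle. With $r=2$, the variable $z_2$ increases until $w_1$ rises to zero. After the pivot, the equations are

$$z_2=1+w_1,\qquad w_2=-1+w_1.$$

Now $z_1$ decreases from $U$ and blocks itself at zero. Then $w_1$ increases until $w_2=0$. The result is the solution $z=(0,2)^{\mathrm T}$, $w=(1,0)^{\mathrm T}$.

For $q=(-2,-1)^{\mathrm T}$, the second major cycle ends instead at $z=(U,1)^{\mathrm T}$, $w=(-1,0)^{\mathrm T}$. The answer is "no". This problem is feasible but has no solution.

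## 5. The limits of the method

We show first that the assumptions on the matrix are exact in the sense announced in Section 1. A *run* means an execution with any admissible choices of $\lambda$ and of the distinguished variables.

**Proposition 6.** If $M$ is not semimonotone, there are $q$ and $\lambda$ for which the first major cycle of either method never returns to Step 1 and has no unblocked driving variable.

**Proof.** By Proposition 1(c), there are $\mu>0$ and a nonzero $y\ge0$, with support $\alpha$, such that $(M^{\mathrm T}y)_i\le-\mu$ for $i\in\alpha$. Choose $r\in\alpha$, and set $q_r=-1$ and $\lambda=-2$. Take the other components of $q_\alpha$ positive and so small that $y^{\mathrm T}q<0$. Put $T=2y_r/\mu$, and take $q_i>T\max_{j,k}|m_{jk}|$ for $i\notin\alpha$. We may assume that $U>T$ and $y^{\mathrm T}q(\varepsilon)<0$. The distinguished variable must be $w_r$, and $b_i=0$ for $i\ne r$.

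Consider a solution of (7) with $z\ge0$, $z_{\bar\alpha}=0$, $w_r\ge-2$, and $w_i\ge0$ for $i\ne r$. It satisfies

$$-2y_r\le y_rw_r\le y^{\mathrm T}w<-\mu e^{\mathrm T}z.$$

Hence $w_r<0$, $e^{\mathrm T}z<T$, and $w_i>0$ for $i\notin\alpha$. While the method moves through such points, every driving variable is blocked, no variable reaches the cap, and no $w_i$ with $i\notin\alpha$ blocks. By induction it never leaves these points, so $w_r$ never reaches zero. ■

Part (b) below uses Stone's conjecture, recently proved by Miri and Effati [13, Theorem 4.5]: *a $\mathbf{Q}_0$-matrix all of whose principal pivotal transforms are semimonotone belongs to $\mathbf{P}_0$.* Nothing else in this paper depends on that result.

**Theorem 4.** Let $M$ be any real square matrix.

(a) $M\in\mathbf{P}_0$ if and only if every run of the capped PPM on $(q,SMS)$ reaches Step 4, for every $q$ and every sign-changing matrix $S$.

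(b) $M\in\mathbf{P}_0\cap\mathbf{Q}_0$ if and only if every run of the uncapped PPM on $(q,M')$ ends with a solution or a correct answer "infeasible", for every $q$ and every principal pivotal transform $M'$ of $M$.

**Proof.** The "only if" statements follow from Theorems 1 and 3 and Proposition 1(b).

If $M\notin\mathbf{P}_0$, some $x\ne0$ satisfies $x_i(Mx)_i<0$ whenever $x_i\ne0$. Choose $S$ with $Sx\ge0$. The vector $Sx$ shows that $SMS$ is not semimonotone, and Proposition 6 completes the proof of (a).

Under the condition in (b), the method solves every feasible problem $(q,M)$, so $M\in\mathbf{Q}_0$. By Proposition 6, every $M'$ is semimonotone. The theorem of Miri and Effati gives $M\in\mathbf{P}_0$. ■

It remains to consider the restriction on $q$ in Theorem 2(i). The next theorem sharpens the NP-completeness result of [11]. It encodes many binary choices in one real variable by repeated folding, a familiar device (see, for example, [14]).

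**Theorem 5.** Deciding whether $(q,M)$ has a solution is NP-complete, even when

(i) $M$ is lower triangular, with diagonal $(0,1,\dots,1,0)$ and integer entries of absolute value at most 3, so that $M\in\mathbf{P}_0$; and

(ii) $q$ is rational and lies on exactly one hyperplane spanned by columns of $(I,-M)$.

**Proof.** For membership in NP, guess a complementary cone and solve a linear program. For hardness, take a formula in conjunctive normal form with $m$ variables and $\ell$ clauses, none of which repeats a literal. Let $n=2m+\ell+2$, and name the components of $z$, in order,

$$s,\ u_1,v_1,\dots,u_m,v_m,\ c_1,\dots,c_\ell,\ t.$$

Write $\xi_1=s-3$ and $\xi_{k+1}=6-3u_k-3v_k$. Let $\sigma_j$ be the sum of the $u_k$ for the positive literals of clause $j$ and the $v_k$ for its negative literals. Define the corresponding components of $w$ to be

$$0,\qquad u_k-\xi_k,\quad v_k+\xi_k,\qquad c_j-1+\sigma_j,\qquad 1-2\sum_jc_j.$$

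The matrix satisfies (i). For each $s\ge0$, the complementarity conditions in rows $2,\dots,n-1$ determine

$$u_k=\max\{\xi_k,0\},\qquad v_k=\max\{-\xi_k,0\},\qquad c_j=\max\{1-\sigma_j,0\}.$$

Let $g(s)$ be the resulting value of $w_n$. Since we may take $t=0$, the problem has a solution exactly when $g(s)\ge0$ for some $s\ge0$.

The map $\xi\mapsto6-3|\xi|$ sends each of $[1,3]$ and $[-3,-1]$ onto $[-3,3]$. Given a truth assignment, we can therefore choose $s\in[0,6]$ so that $\xi_k\ge1$ for the true variables and $\xi_k\le-1$ for the false ones. For a satisfying assignment this gives $g(s)=1$.

If the formula is unsatisfiable, take any $s\ge0$ and call variable $k$ true when $\xi_k>0$. Some clause $j$ is violated, and it has $\sigma_j=0$. Thus $g(s)\le-1$.

Now put $\eta=1/(n!\,4^{n+1})$, and add $\eta^i$ to $q_i$ for $i=2,\dots,n$. For fixed $s$, let $\delta_i$ be the absolute change in $z_i$ for $i<n$, and let $\delta_n$ be the absolute change in $g(s)$. Then $\delta_1=0$ and $\delta_i\le\eta+3\sum_{j<i}\delta_j$. Hence $\delta_i\le4^{i-1}\eta<1$, and solvability is unaffected.

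The new $q$ lies on the hyperplane spanned by $e_2,\dots,e_n$. Any other hyperplane spanned by columns of $(I,-M)$ has an integer normal $y$ with $|y_i|\le n!\,3^n$ and $(y_2,\dots,y_n)\ne0$. The number $y^{\mathrm T}q$ is an integer plus $\sum_{i\ge2}y_i\eta^i$. Its first nonzero term outweighs the rest, because $n!\,3^n\eta/(1-\eta)<1$. So $y^{\mathrm T}q\ne0$, and (ii) holds. The construction takes polynomial time. ■

For rational data, the index sets describing the final point of the capped PPM form a short certificate. One can check in polynomial time that they give a basis and that the basic variables have the required lexicographic signs. Under any of the conditions of Theorem 2, this check proves a negative answer, however the sets were found. By Theorem 5, unless NP = co-NP, no system of short, polynomially checkable proofs of unsolvability covers all $\mathbf{P}_0$ problems, even those in which $q$ lies on just one of the exceptional hyperplanes.
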